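\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\br}{\bm{r}}
\newcommand{\EP}{\mathcal{P}}
\newcommand{\EQ}{\mathcal{Q}}
\newcommand{\Ist}{\mathcal{I}^*}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rgo}{R^{\mathrm{go}}}

\title{A Short Proof of Minimax Optimality in\\Fixed-Budget Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-budget best arm identification asks for the arm with the largest mean after a prescribed number of samples. Komiyama, Tsuchiya and Honda (2022) showed that its minimax error exponent is the limit $\Rgo_\infty$ of the rates of batch oracles, and that their delayed optimal tracking (DOT) algorithm comes arbitrarily close to this limit. We give a short, self-contained proof of this theorem. The main simplification is in the lower bound on the probability of error. An algorithm simulated with frozen random numbers is itself a batch oracle. This random oracle meets each constraint required of it with probability tending to one, so by compactness some oracle meets all of them. The analysis of DOT reduces to a telescoping sum and one moment bound, common to Bernoulli and Gaussian arms.
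\end{abstract}

\section{Introduction}

In fixed-budget best arm identification, a forecaster faces $K\ge2$ arms with unknown reward distributions $\bP=(P_1,\dots,P_K)$. In each round $t=1,\dots,T$ it uses its past observations to select an arm $I(t)\in[K]=\{1,\dots,K\}$, and it sees a fresh sample $X(t)$ from $P_{I(t)}$. It then recommends an arm $J(T)$. The probability of error (PoE) is the probability that $J(T)$ lies outside the set $\Ist(\bP)$ of arms with the largest mean.

\subsection{The minimax rate}

Lowering the PoE on one instance can raise it on another. One therefore fixes a complexity measure $H(\bP)$ and asks how large $R$ can be if a single algorithm is to have PoE at most $\exp(-RT/H(\bP)+o(T))$ on every instance.

\citet{KTH22} answered this question. They defined the rate $\Rgo_B$ of an oracle that works in $B$ batches and sees the empirical means of each batch before allocating it. Their main theorem says that $\Rgo_\infty=\lim_{B\to\infty}\Rgo_B$ exists, that no algorithm has a larger rate, and that their DOT algorithm attains it up to any $\eta>0$ (Theorems 2 and 7 and Remark 4 therein).

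Most of their proof concerns the lower bound on the PoE. It introduces typical sets of rewards, defines typical allocations batch by batch as modes of conditional distributions, counts the possible allocations, changes measure, and passes to subsequences. Their upper bound uses an induction over batches, followed by a counting argument for Bernoulli arms and a separate truncated integral for Gaussian arms.

\subsection{Contributions}

We prove the same theorem, for the same models, complexity measures and algorithm.
\begin{itemize}
\item We obtain the lower bound by the probabilistic method (Theorem~\ref{thm_lower}). A random oracle is read off directly from the algorithm, and one change of measure, a union bound and compactness finish the proof. No typical allocation is constructed, and there is no recursion over batches, counting, or choice of subsequences.
\item We bound the PoE of DOT for both reward models at once (Theorem~\ref{thm_upper}), by a telescoping sum and Markov's inequality.
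\item The two bounds place $\Rgo_B$ within a factor $1+(K-1)/B$ of the minimax rate, so its convergence needs no separate argument (Theorem~\ref{thm_main}).
\end{itemize}
Beyond elementary facts, we use only Tychonoff's theorem and the Chernoff bound. We also settle a measurability point that the original proof leaves implicit (Lemma~\ref{lem_borel}).

\subsection{Related work}

The closest work is \citet{KTH22}, which contains the only earlier proof of the full theorem that we know of. The rates $\Rgo_B$, the comparison with reward distributions that change between batches, the DOT algorithm, and the use of convexity in its analysis all come from that paper. Later, \citet{KJH26} showed that the minimax rate is at least $\Rgo_1/2$ and gave a practical algorithm that is optimal up to a constant. \citet{Vijayan25} studied the variant with finitely many hypotheses through differential games.

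Short lower bounds are known when the rewards are compared with one stationary instance \citep{Degenne23,Goldberger26,LiWan26}. They rest on the data-processing inequality \citep{KCG16} and on the fact that a consistent algorithm recommends the best arm of that instance with probability tending to one. When the distributions change between batches, the likeliest recommendation is only guaranteed probability $1/K$, and a direct use of that inequality loses a factor $K$.

Our tools are classical. Changing measure below a threshold on the likelihood ratio is the method of \citet{LaiRobbins85}. Freezing the randomness is the device of common random numbers in simulation. Satisfying finitely many constraints at random and then invoking compactness is standard in combinatorics \citep[Chapter 5]{AlonSpencer}. The moment bound \eqref{eq_moment} is familiar from large deviation theory \citep[Lemma 5.1.14]{DZ}. The new step is to apply the probabilistic method to the space of batch oracles.

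\section{Minimax optimality}

Let $\EQ$ be the class of all Bernoulli distributions, or of all Gaussian distributions with a given variance $\sigma^2>0$. We identify a distribution with its mean, so $\EQ$ is $[0,1]$ or $\mathbb{R}$. The arms belong to an arbitrary known subset $\EP\subset\EQ$. We write $D(Q\Vert P)$ for the Kullback--Leibler divergence and $\Delta_K$ for the probability simplex. A weight of zero times an infinite divergence is zero, and $\inf\emptyset=\infty$.

Let $\pi=\{\pi_T\}$ be a sequence of algorithms, one for each budget. Each may use an internal random seed. For a complexity measure $H:\EP^K\to(0,\infty]$, the exponent and the rate of $\pi$ are
\[
E_\pi(\bP)=\liminf_{T\to\infty}\frac1T\log\frac{1}{\Prob_{\bP}[J(T)\notin\Ist(\bP)]},
\qquad
R(\pi)=\inf_{\bP}H(\bP)E_\pi(\bP).
\]
Nothing is required of the PoE when $H(\bP)=\infty$, so $\inf_{\bP}$ always ranges over the $\bP\in\EP^K$ with $H(\bP)<\infty$. Appendix~\ref{app_notation} summarizes the notation, and Appendix~\ref{app_proofs} contains the proofs.

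\subsection{PoE for batch oracles}

Write $\bQ^b=(\bQ_1,\dots,\bQ_b)\in\EQ^{Kb}$. A \emph{$B$-batch oracle} is a tuple $s=(\br_1,\dots,\br_B,J)$ of arbitrary functions
\[
\br_b:\EQ^{Kb}\to\Delta_K,\qquad J:\EQ^{KB}\to[K].
\]
Thus the allocation $\br_b$ may depend on the means of batch $b$, but not on those of later batches. Define the cost of an input $\bQ^B$, and the least cost of an error, by
\[
C_s(\bQ^B,\bP)=\frac1B\sum_{b=1}^B\sum_{i=1}^K r_{b,i}(\bQ^b)D(Q_{b,i}\Vert P_i),
\qquad
V_s(\bP)=\inf_{\bQ^B:\,J(\bQ^B)\notin\Ist(\bP)}C_s(\bQ^B,\bP).
\]
In this notation, the rates of \citet{KTH22} are
\[
\Rgo_B=\sup_s\inf_{\bP}H(\bP)V_s(\bP),\qquad \Rgo=\Rgo_1.
\]
An oracle $s$ is \emph{$\epsilon$-optimal} if $\inf_{\bP}H(\bP)V_s(\bP)\ge\Rgo_B-\epsilon$.

\begin{thm}[From algorithms to oracles]\label{thm_lower}
For every $\pi$, $B\in\mathbb{N}$ and $\delta\in(0,1)$, there is a $B$-batch oracle $s$ with
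\[
V_s(\bP)\ge(1-\delta)E_\pi(\bP)\qquad\text{for all }\bP\in\EP^K.
\]
In particular, $R(\pi)\le\Rgo_B$.
\end{thm}

\begin{remark}[Derivation of Theorem~\ref{thm_lower}]
The difficulty is that an algorithm's allocation is random, whereas $\br_b$ must be deterministic, must ignore later batches, and must serve all $\bP$ at once. Selecting a representative allocation for each input requires coordinating these selections. We instead run the algorithm on all inputs $\bQ^B$ with the same random numbers. Every outcome of these numbers gives a valid oracle, because the algorithm cannot see the future. The inequality can then be checked for one pair $(\bQ^B,\bP)$ at a time.
\end{remark}

\subsection{Matching algorithm}

Algorithm~\ref{alg_dot} is the DOT algorithm of \citet{KTH22}, with its first $K$ batches grouped as stage $0$. It shows the oracle stored means $\bQ_b$ (their $\bQ_b'$) and refreshes each stored mean in proportion to the oracle's allocation. We assume that $T$ is large enough that $m>K$. The integers $n_{b,i}$ exist because $\sum_i\lceil(m-K)r_{b,i}\rceil\le m$. Leftover rounds are ignored.

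\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{a $B$-batch oracle $s=(\br_1,\dots,\br_B,J)$; batch size $m=\lfloor T/(B+K-1)\rfloor$.}
Sample each arm $i$ exactly $n_{0,i}=m$ times, call the sample mean $Y_{0,i}$, and put $Q_{1,i}=Y_{0,i}$.\;
\For{$b=1,\dots,B-1$}{
Put $r_{b,i}=r_{b,i}(\bQ^b)$ and fix integers $n_{b,i}\ge(m-K)r_{b,i}$ with $\sum_i n_{b,i}=m$.\;
Let $Y_{b,i}$ be the mean of $n_{b,i}$ new samples of arm $i$ (if $n_{b,i}=0$, let $Y_{b,i}=Q_{b,i}$).\;
Put $Q_{b+1,i}=(1-r_{b,i})Q_{b,i}+r_{b,i}Y_{b,i}$ for each $i$.\;
}
\Return $J(T)=J(\bQ^B)$.
\caption{Delayed optimal tracking \citep{KTH22}}\label{alg_dot}
\end{algorithm}

For DOT to be an algorithm, its decisions must be measurable. With Bernoulli arms this is automatic, as there are finitely many histories. With Gaussian arms we always give DOT a Borel oracle, which costs nothing by the next lemma.

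\begin{lem}[Measurability]\label{lem_borel}
In the Gaussian model, for every $B$-batch oracle $s$ there is a Borel measurable $B$-batch oracle $s'$ with $V_{s'}(\bP)\ge V_s(\bP)$ for all $\bP$.
\end{lem}

The divergence of the observed sample means pays for the cost of the stored means.

\begin{lem}[Cost of the stored means]\label{lem_path}
When DOT is run on an instance $\bP$, almost surely
\[
B(m-K)\,C_s(\bQ^B,\bP)\le Z:=\sum_{b=0}^{B-1}\sum_{i=1}^K n_{b,i}D(Y_{b,i}\Vert P_i).
\]
\end{lem}

An error therefore forces $Z$ to be large, while $Z$ is a sum of only $BK$ terms with exponential tails.

\begin{thm}[From oracles to algorithms]\label{thm_upper}
For every $\bP\in\EP^K$ and $\lambda\in(0,1)$, DOT with oracle $s$ satisfies
\begin{equation}\label{eq_upper}
\Prob_{\bP}[J(T)\notin\Ist(\bP)]\le\Bigl(\frac{2}{1-\lambda}\Bigr)^{BK}\exp\bigl(-\lambda B(m-K)V_s(\bP)\bigr).
\end{equation}
In particular, $E_{\mathrm{DOT}}(\bP)\ge\frac{B}{B+K-1}V_s(\bP)$.
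\end{thm}

\subsection{Optimality}

Theorems~\ref{thm_lower} and \ref{thm_upper} together give the main theorem of \citet{KTH22}.

\begin{thm}[Minimax rate and optimality of DOT]\label{thm_main}
Let $R^*=\sup_\pi R(\pi)$. For every $B\in\mathbb{N}$,
\begin{equation}\label{eq_sandwich}
R^*\le\Rgo_B\le\Bigl(1+\frac{K-1}{B}\Bigr)R^*.
\end{equation}
Hence $\Rgo_\infty=\lim_{B\to\infty}\Rgo_B$ exists in $[0,\infty]$ and equals $R^*$. If $\Rgo<\infty$, the limit is finite, and for every $\eta>0$, DOT with $B\ge2(K-1)\Rgo/\eta$ and an $(\eta/2)$-optimal oracle satisfies
\[
R(\mathrm{DOT})\ge\Rgo_\infty-\eta.
\]
\end{thm}

\section{Conclusion}

The characterization of the minimax rate follows from two conversions, one from algorithms to oracles and one back. Each nearly preserves the exponent on all instances simultaneously, and neither involves $H$. The proof does not tell us how to compute a good oracle, and it does not address the question of \citet{KTH22} of whether $\Rgo=\Rgo_\infty$.

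\appendix

\section{Notation table}\label{app_notation}

\begin{center}
\begin{tabular}{ll}
\toprule
symbol & meaning\\
\midrule
$E_\pi(\bP)$, $R(\pi)$ & exponent of $\pi$ on $\bP$, and worst-case rate of $\pi$\\
$s=(\br_1,\dots,\br_B,J)$ & $B$-batch oracle\\
$\bQ^b$ & the first $b$ mean vectors shown to an oracle\\
$C_s(\bQ^B,\bP)$, $V_s(\bP)$ & cost of an input, and least cost of an error\\
$m$ & number of rounds in a batch\\
$n_{b,i}$, $Y_{b,i}$ & number and mean of the samples of arm $i$ in stage $b$ of DOT\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app_proofs}

\subsection{Proof of Theorem~\ref{thm_lower}}

A \emph{constraint} is a triple $(\bQ^B,\bP,a)$ in which $a<E_\pi(\bP)$ is a real number and all $D(Q_{b,i}\Vert P_i)$ are finite. An oracle $s$ \emph{violates} it if
\[
J(\bQ^B)\notin\Ist(\bP)\quad\text{and}\quad C_s(\bQ^B,\bP)<a.
\]
We first find an oracle that violates no constraint.

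\paragraph{A random oracle.}
Let $T=mB$, so that round $t$ lies in batch $b(t)=\lceil t/m\rceil$. Draw the seed of $\pi_T$ and independent uniform variables $U_1,\dots,U_T$ on $(0,1)$ once and for all. Given an input $\bQ^B$, run $\pi_T$ with the reward $X(t)$ set to the $U_t$-quantile of $Q_{b(t),I(t)}$. Let $r_{b,i}$ be the fraction of batch $b$ spent on arm $i$, and let $J$ be the recommendation. The first $b$ batches of the run use only $\bQ^b$, so these functions form a random oracle $S_T$.

\paragraph{One constraint.}
Fix a constraint $(\bQ^B,\bP,a)$, and take $\gamma>0$ with $a+\gamma<E_\pi(\bP)$. The law of the run on input $\bQ^B$ (seed included) has density $e^L$ with respect to the law of a run on the instance $\bP$, where
\[
L=\sum_{t=1}^T\log\frac{\mathrm{d}Q_{b(t),I(t)}}{\mathrm{d}P_{I(t)}}(X(t)).
\]
In the run on $\bQ^B$, given the seed and the past, the $t$-th term has mean $D(Q_{b(t),I(t)}\Vert P_{I(t)})$ and variance at most
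\[
v=\max_{b,i}\mathrm{Var}_{Q_{b,i}}\Bigl[\log\frac{\mathrm{d}Q_{b,i}}{\mathrm{d}P_i}\Bigr]<\infty.
\]
These conditional means add up to $TC$, where $C=C_{S_T}(\bQ^B,\bP)$. Thus $L-TC$ is a sum of martingale differences, and $\Ex[(L-TC)^2]\le vT$.

If $S_T$ violates the constraint, then either $L-TC>\gamma T$, or else $L\le(a+\gamma)T$ and $J(T)\notin\Ist(\bP)$. Apply Chebyshev's inequality to the first event and change measure on the second:
\[
\Prob[S_T\text{ violates the constraint}]
\le\frac{v}{\gamma^2T}+e^{(a+\gamma)T}\,\Prob_{\bP}[J(T)\notin\Ist(\bP)].
\]
This tends to zero as $m\to\infty$, because $a+\gamma<E_\pi(\bP)$.

\paragraph{All constraints.}
By the union bound, any finitely many constraints are met by some realization of $S_T$ with $T$ large. The set of all oracles is the product
\[
\prod_{b=1}^B(\Delta_K)^{\EQ^{Kb}}\times[K]^{\EQ^{KB}}
\]
of compact spaces, so it is compact in the product topology by Tychonoff's theorem. The oracles that meet a given constraint form a closed subset, since $s\mapsto J(\bQ^B)$ and $s\mapsto C_s(\bQ^B,\bP)$ are continuous. By the finite intersection property, some oracle $s_0$ meets every constraint. Letting $a\uparrow E_\pi(\bP)$, we get $C_{s_0}(\bQ^B,\bP)\ge E_\pi(\bP)$ whenever $J(\bQ^B)\notin\Ist(\bP)$ and all the divergences are finite.

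Finally, obtain $s$ from $s_0$ by replacing each $r_{b,i}$ with $(1-\delta)r_{b,i}+\delta/K$. Then $C_s\ge(1-\delta)C_{s_0}$, and $C_s=\infty$ whenever some divergence is infinite. Hence $V_s\ge(1-\delta)E_\pi$. It follows that $\Rgo_B\ge(1-\delta)R(\pi)$ for every $\delta\in(0,1)$. \qed

\subsection{Proof of Lemma~\ref{lem_borel}}

Regard $J$ as an extra coordinate of $\br_B$. Let $G_b$ be the closure of the graph
\[
\bigl\{(\bQ^b,\br_1(\bQ^1),\dots,\br_b(\bQ^b)):\bQ^b\in\mathbb{R}^{Kb}\bigr\}.
\]
For $b\ge2$, any point of $G_{b-1}$ together with any $\bQ_b$ can be completed to a point of $G_b$. Indeed, approximate the point by graph points with inputs $\bQ^{b-1}_{(n)}$, and take a limit point of $\br_b(\bQ^{b-1}_{(n)},\bQ_b)$. We may therefore define $\br_b'(\bQ^b)$, for $b=1,\dots,B$ in turn, as the lexicographically smallest completion of $(\bQ^b,\br_1',\dots,\br_{b-1}')$ in $G_b$.

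If $F\subset\mathbb{R}^d\times[0,K]$ is closed, then its projection to $\mathbb{R}^d$ is closed, and $x\mapsto\min\{y:(x,y)\in F\}$ is lower semicontinuous on that projection. Applying this one coordinate at a time, to the projections of $G_b$ that forget the later coordinates, shows that the resulting oracle $s'$ is Borel.

Each point of the graph of $s'$ is a limit of points of the graph of $s$, and their recommendations eventually equal $J'(\bQ^B)$. If $J'(\bQ^B)\notin\Ist(\bP)$, their costs are eventually at least $V_s(\bP)$. The Gaussian divergence is continuous, so $C_{s'}(\bQ^B,\bP)\ge V_s(\bP)$. \qed

\subsection{Proof of Lemma~\ref{lem_path}}

Fix an arm $i$, drop its index, and write $d(x)=D(x\Vert P_i)$. The function $d$ is convex. It is finite unless $P_i$ is a point mass, in which case every $Y_b$ and $Q_b$ equals $P_i$ almost surely. So all the terms below are finite. For $1\le b<B$, convexity gives $d(Q_{b+1})\le(1-r_b)d(Q_b)+r_bd(Y_b)$, that is,
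\[
r_bd(Q_b)\le r_bd(Y_b)+d(Q_b)-d(Q_{b+1}).
\]
Add these inequalities to $r_Bd(Q_B)\le d(Q_B)$ and use $Q_1=Y_0$:
\[
\sum_{b=1}^Br_bd(Q_b)\le d(Y_0)+\sum_{b=1}^{B-1}r_bd(Y_b).
\]
Now multiply by $m-K$, use $m-K\le n_0$ and $(m-K)r_b\le n_b$, and sum over the arms. \qed

\subsection{Proof of Theorem~\ref{thm_upper}}

Let $Y$ be the mean of $n$ independent samples from $P\in\EQ$, and let $W=nD(Y\Vert P)$. The Chernoff bound, applied on each side of the mean, states that $\Prob[W>x]\le2e^{-x}$ for all $x\ge0$ \citep[Corollaries 5.5 and 10.4]{LS20}. Hence
\begin{equation}\label{eq_moment}
\Ex[e^{\lambda W}]=1+\int_0^\infty\lambda e^{\lambda x}\,\Prob[W>x]\,\mathrm{d}x
\le1+\frac{2\lambda}{1-\lambda}\le\frac{2}{1-\lambda}.
\end{equation}
Each of the $BK$ terms of $Z$ uses fresh samples whose number is fixed before they are drawn. Conditioning on the terms one after another therefore gives $\Ex_{\bP}[e^{\lambda Z}]\le(2/(1-\lambda))^{BK}$.

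When DOT errs, $C_s(\bQ^B,\bP)\ge V_s(\bP)$ by the definition of $V_s$, so $Z\ge B(m-K)V_s(\bP)$ by Lemma~\ref{lem_path}. Markov's inequality for $e^{\lambda Z}$ yields \eqref{eq_upper}. For the last claim, let $T\to\infty$, so that $m/T\to1/(B+K-1)$, and then let $\lambda\uparrow1$. \qed

\subsection{Proof of Theorem~\ref{thm_main}}

The first inequality in \eqref{eq_sandwich} is Theorem~\ref{thm_lower}. By Theorem~\ref{thm_upper}, DOT with an oracle $s$ satisfies
\begin{equation}\label{eq_dotrate}
R^*\ge R(\mathrm{DOT})\ge\frac{B}{B+K-1}\inf_{\bP}H(\bP)V_s(\bP).
\end{equation}
Taking the supremum over $s$, with Lemma~\ref{lem_borel} in the Gaussian case, gives the second inequality. Therefore $\Rgo_B\to R^*$.

If $\Rgo<\infty$, then \eqref{eq_sandwich} shows that $R^*\le\Rgo$ and that every $\Rgo_B$ is finite. So $(\eta/2)$-optimal oracles exist, and they can be taken Borel in the Gaussian case. For any such oracle and $B\ge2(K-1)\Rgo/\eta$, \eqref{eq_dotrate} and $\Rgo_B\ge R^*$ give
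\[
R(\mathrm{DOT})\ge\frac{B}{B+K-1}\Bigl(R^*-\frac\eta2\Bigr)
\ge R^*-\frac{K-1}{B}\Rgo-\frac\eta2\ge\Rgo_\infty-\eta.
\]
This completes the proof. \qed

\end{document}
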